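# Exact Representative Datasets: How Far the Training Data of a Neural Network with Margin Can Be Reduced

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network is cheaper to train on a small dataset, provided that the small dataset evaluates networks as the original one does. Gonzalez-Diaz, Gutiérrez-Naranjo and Paluzo-Hidalgo showed that a balanced $\varepsilon$-representative dataset preserves exactly the accuracy of every perceptron with margin $\varepsilon$. In the unit cube of $\mathbb R^n$, such a dataset may need order $\varepsilon^{-n}$ points. We prove that the optimal worst-case size of a weighted dataset with the same guarantee is $\varepsilon^{-(n+1)/2+o(1)}$. For networks whose first layer consists of $k$ perceptrons, we prove that the exponent $n$ can be lowered if and only if $k<n$. We determine the saving in the exponent within a factor of 3 for all $k<n$, and show that it is asymptotic to $n/(2k)$ when $k$ and $n/k$ are large. The upper bounds use subsets of the data with positive weights. The lower bounds hold even for synthetic points with weights of either sign.

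## 1 Introduction

The cost of training a classifier grows with the number of examples, and many methods replace a dataset by a smaller one. Most of them accept an error. For example, discrepancy theory gives subsets of size $O(\eta^{-2n/(n+1)})$ that preserve the accuracy of all perceptrons in $\mathbb R^n$ up to $\eta$ [3], and coresets for other loss functions are studied in [4, 5]. These sizes tend to infinity as the error tends to zero.

The representative datasets of [1], studied further in [2], give a guarantee with no error. Suppose that each point is replaced by a representative with the same label at distance at most $\varepsilon$, and that all representatives stand for equally many points. Then every perceptron whose hyperplane stays farther than $\varepsilon$ from the data keeps exactly its accuracy [1, Theorem 2]. The balance condition can be dropped by weighting the representatives, and the argument applies to any network whose first layer consists of such perceptrons. However, covering a dataset in the unit cube may take order $\varepsilon^{-n}$ representatives.

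Here we ask how many points this guarantee really requires. Let $\gamma_k$ be the exponent of $1/\varepsilon$ in the optimal worst-case size, for networks with $k$ perceptrons in the first layer. We prove that
$$\gamma_1=\frac{n+1}{2}$$
and that, for $1\le k\le n$,
$$\max\Big\{\frac{n-k}{3k+1},\ \frac{n-2k}{2k+1}\Big\}\ \le\ n-\gamma_k\ \le\ \min\Big\{\frac{n-k}{k+1},\ \frac{n+k}{2k}\Big\}.$$

Carathéodory's theorem, a standard tool for exact coresets [6], turns the question into one about rank. For $k=1$, it asks for the largest rank of a sign matrix realized in dimension $n$ with margin $\varepsilon$. The best earlier bound we know is the covering bound $O(\varepsilon^{-n})$. A related result of Gál and Syed [7] bounds the logarithm of the rank linearly in the approximate rank.

The closest work in method is that of Cohen, Pohoata and Zakharov [8]. They consider points in the unit square with a line through each, every line being $\varepsilon$-far from the other points, and prove that there are at most $\varepsilon^{-3/2-o(1)}$ points. Pohoata [9] showed that this exponent is sharp. In our terms, these results concern identity matrices in the plane. From [8] we take the phase-space rectangles, the branching functions, and the strategy of comparing an initial incidence estimate with the high-low inequality of [10, 11]. Two further ingredients are needed. One is a decomposition that reduces the rank of an arbitrary matrix with margin to a count of rectangles (Lemmas 3 and 4). The other is a stopping point on a prescribed diagonal (Proposition 4), which controls several perceptrons at once. Our examples use ideas from discrete tomography [12] and the classical packing of caps on a convex surface [13].

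Section 2 fixes notation and proves two standard tools. Section 3 defines exact representative datasets and gives the lower bounds. Section 4 develops the branching functions. They are applied to the perceptron in Section 5 and to multi-layer networks in Section 6. Section 7 lists what remains open.

## 2 Background

Throughout, $n\ge2$ and $m=n-1$. Constants may depend on $n$ and $k$. We write $A\lesssim B$ for $A=O(B)$, $u_+=\max\{u,0\}$ and $e(u)=e^{2\pi\sqrt{-1}\,u}$.

### 2.1 Neural Networks

A *dataset* $\mathcal D$ is a finite nonempty set of points of $[0,1)^n$ with labels in $\{0,1\}$. A *weighted dataset* is a finite set of labelled points of $\mathbb R^n$ with real weights of sum one. The *accuracy* of a classifier is the total weight of the points it classifies correctly, where a dataset carries uniform weights.

**Definition 1.** A *perceptron* is the indicator function of a closed halfspace. It is *$\varepsilon$-admissible* for a point set $P$ if its hyperplane is at distance greater than $\varepsilon$ from every point of $P$. A *$k$-network* is a function $\Psi(\mathcal N_1,\dots,\mathcal N_k)$, where the $\mathcal N_i$ are perceptrons and $\Psi:\{0,1\}^k\to\{0,1\}$ is arbitrary. It is $\varepsilon$-admissible if all the $\mathcal N_i$ are.

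The layers after the first are thus unrestricted. On a finite set, the admissible 1-networks compute the same functions as the admissible perceptrons.

### 2.2 Incidences and Regular Sets

We need a version of the high-low inequality (compare [8, Theorem 1.7]). Let $\mu,\nu$ be finitely supported probability measures on $[0,1]^m\times\mathbb R$. Let $M_\mu(s)$ be the largest mass of an axis-parallel cube of side $2^{-s}$. Put
$$I(t)=2^t\iint e^{-\pi4^t(y-c-\theta\cdot x)^2}\,d\mu(x,y)\,d\nu(\theta,c),\qquad E_s=\big(2^{(n+1)s}M_\mu(s)M_\nu(s)\big)^{1/2}.$$

**Lemma 1.** For integers $1\le t\le T$,
$$|I(t)-I(T)|\lesssim 2^{-t}+\sum_{s=1}^T2^{-(t-s)_+}E_s .$$

*Proof.* Write $\hat\mu(\xi)=\int e(\xi\cdot p)\,d\mu(p)$. If $|\varphi|\le1$ on the support of $\mu$ and $B$ is a ball of radius $O(2^s)$, then majorizing $1_B$ by a Gaussian gives
$$\int_B|\widehat{\varphi\mu}|^2\lesssim2^{ns}\iint e^{-\pi4^s|p-p'|^2}d\mu(p)\,d\mu(p')\lesssim2^{ns}M_\mu(s).\tag{1}$$
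The same holds for $\nu$.

Let $F(\tau)=\iint e(\tau(y-c-\theta\cdot x))\,d\mu\,d\nu$. We claim that the integral of $|F|$ over $2^{s-1}\le|\tau|\le2^s$ is $O(E_s)$. For some $w$ supported there with $|w|\le1$, this integral equals $\int\Phi\,d\nu$, where
$$\Phi(\theta,c)=\int w(\tau)\,\hat\mu(-\tau\theta,\tau)\,e(-\tau c)\,d\tau .$$
Fix a Schwartz function $\zeta(\theta)$ with compactly supported Fourier transform and $|\zeta|\ge1$ on $[0,1]^m$. Plancherel's theorem in $c$, the substitution $\xi=(-\tau\theta,\tau)$ and (1) give
$$\|\zeta\Phi\|_2^2\lesssim2^{-ms}\int(1+2^{-s}|\xi|)^{-n-1}|\hat\mu(\xi)|^2d\xi\lesssim2^sM_\mu(s).$$
The frequencies of $\Phi$ are $(-\tau x,-\tau)$ with $x\in[0,1]^m$, so $\zeta\Phi$ has Fourier support in a ball of radius $O(2^s)$. By Parseval, Cauchy–Schwarz and (1) for $\zeta^{-1}\nu$,
$$\Big|\int\Phi\,d\nu\Big|\lesssim\|\zeta\Phi\|_2\,\big(2^{ns}M_\nu(s)\big)^{1/2}\lesssim E_s .$$
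This proves the claim.

Finally, $I(t)=\int e^{-\pi\tau^2/4^t}F(\tau)\,d\tau$, and the multipliers for $t$ and $T$ differ by at most $\min\{\pi\tau^2/4^t,\,e^{-\pi\tau^2/4^T}\}$. Sum over dyadic ranges, using $|F|\le1$ for $|\tau|\le1$ and $E_s\le2^{(n+1)(s-T)/2}E_T$ for $s>T$. ∎

We also use the usual uniformization argument.

**Lemma 2.** Let $K\ge1$ partitions of a finite nonempty set $\Omega$ be given, and put $\Lambda=(1+\log_2|\Omega|)^K$. Then $\Omega$ splits into $O(\Lambda^2)$ pieces such that, in each piece and for each partition, the nonempty classes have equal sizes up to a factor $4K\Lambda$.

*Proof.* Let $X\subset\Omega$ be nonempty. By pigeonholing, there are numbers $N_i$ and a subset of at least $|X|/\Lambda$ elements whose classes in the $i$-th partition contain between $N_i$ and $2N_i$ elements of $X$, for every $i$. At most $|X|/N_i$ classes of the $i$-th partition meet this subset.

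Repeatedly delete from the subset any class with fewer than $N_i/(2K\Lambda)$ remaining elements. At most $|X|/(2\Lambda)$ elements are deleted, so we obtain a piece of size at least $|X|/(2\Lambda)$. Starting from $X=\Omega$, remove such a piece and repeat. The process ends after $O(\Lambda(1+\log|\Omega|))$ steps. ∎

## 3 Exact Representative Datasets

We take the conclusion of [1, Theorem 2] as a definition.

**Definition 2.** A weighted dataset is *$(k,\varepsilon)$-exact* for $\mathcal D$ if every $k$-network that is $\varepsilon$-admissible for $\mathcal D$ has the same accuracy on both. Let $\sigma_k(\varepsilon)$ be the least $N$ such that every dataset has a $(k,\varepsilon)$-exact weighted dataset with at most $N$ points. Put
$$\gamma_k=\limsup_{\varepsilon\to0}\frac{\log\sigma_k(\varepsilon)}{\log(1/\varepsilon)}.$$

For a finite $P\subset[0,1)^n$, let $W(P)\subset\mathbb R^P$ be the span of the $\varepsilon$-admissible perceptrons. It contains the constants. Let $W^k(P)$ be the span of the products of $k$ elements of $W(P)$. This is also the span of the admissible $k$-networks. Put
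$$\rho_k(\varepsilon)=\max_P\ \dim W^k(P),\qquad \rho_0=1,\qquad\gamma_0=0 .$$
An admissible perceptron cannot separate points at distance at most $2\varepsilon$, so $\rho_k(\varepsilon)\lesssim1+\varepsilon^{-n}$. Deleting points preserves admissibility. Hence the maximum is attained by a set with $W^k(P)=\mathbb R^P$.

**Proposition 1.** We have $\rho_k(\varepsilon)\le\sigma_k(\varepsilon)\le2\rho_k(\varepsilon)$. The upper bound is achieved by subsets of the data with positive weights.

*Proof.* Let $P$ be the point set of $\mathcal D$. For each label, summation over the points with that label is a linear functional on $W^k(P)$. By Carathéodory's theorem for cones, it is a positive combination of evaluations at no more than $\rho_k(\varepsilon)$ of those points. Divide the coefficients by $|\mathcal D|$. The result is exact, because $1$, $\mathcal N$ and $1-\mathcal N$ lie in $W^k(P)$ for every admissible network $\mathcal N$.

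Conversely, let $N=\rho_k(\varepsilon)$. Choose $N$ points $p_i$ and $N$ admissible networks $\mathcal N_j$ such that $M=(\mathcal N_j(p_i))_{j,i}$ is invertible. Given a vector $t$ of positive integers, replace $p_i$ by $t_i$ distinct points with label 1. Take them so close to $p_i$ that the networks stay admissible and keep their outputs. The vector of accuracies is $Mt/\|t\|_1$, and the constant network $0$ has accuracy zero.

Subtract the accuracy of the constant network from that of each $\mathcal N_j$. For an exact dataset with points $z_1,\dots,z_s$, this shows that $Mt$ is in the span of the $s$ vectors $(\mathcal N_j(z_i))_j\in\{0,1\}^N$. For $s<N$ these spans form a finite family of proper subspaces, which cannot contain $Mt$ for every $t$. ∎

### 3.1 Datasets That Cannot Be Reduced

The first example is a grid. Few directions are needed to recover a large part of its Fourier transform.

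**Proposition 2.** If $1\le k\le n$, then $\rho_k(\varepsilon)\gtrsim\varepsilon^{-k(n+1)/(k+1)}$.

*Proof.* Take an integer $R\ge2^{k+1}$ and a prime $q\in[R^{k+1},2R^{k+1}]$. Let
$$P=\big\{(y/q,\ x/R^k):\ y\in\{0,\dots,q-1\}^k,\ x\in\{0,\dots,R^k-1\}^{n-k}\big\}.$$
For $\theta\in\{0,\dots,R-1\}^{n-k}$, the form $y_i+\theta\cdot x$ is integer-valued on $P$. It equals $w\cdot p$ for some $w\in\mathbb Z^n$ with $\|w\|_\infty\le q$. Its half-integer thresholds are therefore admissible when $\varepsilon<1/(2\sqrt n\,q)$, and then $W(P)$ contains every function of this form.

It follows that, for $\tau\in\mathbb F_q^k$ and any choice of $\theta_1,\dots,\theta_k$, the complexification of $W^k(P)$ contains
$$\prod_{i=1}^ke\Big(\frac{\tau_i(y_i+\theta_i\cdot x)}q\Big)=e\Big(\frac{\tau\cdot y}q\Big)\prod_{j=1}^{n-k}e\Big(\frac{x_j\sum_i\tau_i\theta_{ij}}q\Big).$$
Call $\tau$ good if $u\mapsto\tau\cdot u \bmod q$ is injective on $\{0,\dots,R-1\}^k$. A union bound over differences shows that the proportion of bad $\tau$ is at most $(2R)^k/q\le1/2$.

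For good $\tau$, the $j$-th factor runs over $R^k$ distinct frequencies, independently for each $j$. By the Vandermonde determinant, we obtain $e(\tau\cdot y/q)$ times every function of $x$. Distinct characters of $y$ are independent, so
$$\dim W^k(P)\ge\tfrac12q^kR^{k(n-k)}\gtrsim q^{k(n+1)/(k+1)}.$$
Choose $q$ of order $1/\varepsilon$. ∎

In high dimension it is better to spend one perceptron on cutting caps from a paraboloid.

**Proposition 3.** If $2\le k\le n$, then $\rho_k(\varepsilon)\gtrsim\varepsilon^{-n+(n+k)/(2k)}$.

*Proof.* Let $P_0\subset[0,1)^m$ be the grid above for dimension $m$ and $k-1$ perceptrons. Put $M=3n$. For each $u\in\{0,\dots,q-1\}^m$, form the cluster of points
$$p=(z,\ |z|^2/n),\qquad z=\frac{g+Mu}{Mq},\qquad g\in P_0 .$$
For the vectors $w$ of the previous proof, $Mq\,w\cdot z$ is an integer on all clusters. Its half-integer thresholds have margin $\gtrsim q^{-2}$. On each cluster, the products of $k-1$ such perceptrons span a space of dimension $\gtrsim q^{(k-1)n/k}$.

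The quantity $|z-u/q|^2$ is an affine function of $p$ with bounded gradient. It is below $n/(Mq)^2$ on cluster $u$ and above $3n/(Mq)^2$ on the other clusters. So one more perceptron, with margin $\gtrsim q^{-2}$, isolates any cluster. The total dimension is $\gtrsim q^{m+(k-1)n/k}$. Choose $q$ of order $\varepsilon^{-1/2}$. ∎

## 4 Branching functions to infer the size of an exact dataset

Fix $k\ge1$ and write $\gamma=\gamma_k$ and $\Gamma=n-\gamma\in[0,n]$. Choose a sequence $\varepsilon\to0$ and sets $P$ with
$$W^k(P)=\mathbb R^P,\qquad|P|=\varepsilon^{-\gamma+o(1)}.$$
Let $L$ be the least positive integer with $n(L+1)2^{-L}\le\varepsilon$, and put $Q=2^L=\varepsilon^{-1-o(1)}$. We write $A\lessapprox B$ for $A\le L^{O(1)}B$.

A *cube of depth $d$* is a half-open dyadic cube of side $2^{-d}$. A cube of depth $L$ contains at most one point of $P$. Rescaling a cube $C$ of depth $d\le L$ gives, for $j\le k$ and uniformly in $C$,
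$$\dim W^j(P)|_{P\cap C}\le\rho_j(2^d\varepsilon)\le Q^{o(1)}2^{\gamma_j(L-d)}.\tag{2}$$
For $j=k$, the left side is $|P\cap C|$.

### 4.1 Layers, Plates and Cells

Select one admissible hyperplane for each function on $P$ computed by an admissible perceptron. There are $Q^{O(1)}$ of them. Divide them into $n$ families according to the largest coordinate of the normal in absolute value. We carry out the following construction for each family $\mathcal H$.

After renaming coordinates, points are $p=(x,y)\in[0,1)^m\times[0,1)$. Hyperplanes are $h=(\theta,c)$, with equation $y=\theta\cdot x+c$ and $\theta\in[-1,1]^m$. Put $D(p,h)=y-c-\theta\cdot x$, so that $|D|>\varepsilon$ on $P\times\mathcal H$.

Write $[u]_i=2^{-i}\lfloor2^iu\rfloor$, coordinatewise. Define the truncation
$$D_\ell(p,h)=[y]_\ell-[c]_\ell-\sum_{i=1}^{\ell}\big([x]_i-[x]_{i-1}\big)\cdot[\theta]_{\ell-i}\ \in\ 2^{-\ell}\mathbb Z .$$
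Replacing $[\theta]_{\ell-i}$ by $\theta$ changes a summand by at most $m2^{-\ell}$. Hence $|D-D_\ell|\le n(\ell+1)2^{-\ell}$, and $D_L$ has the sign of $D$.

If $[x]_i=[x']_i$, $[\theta]_j=[\theta']_j$ and $i+j\ge\ell$, then
$$D_\ell(p,h)+D_\ell(p',h')=D_\ell(p,h')+D_\ell(p',h),\tag{3}$$
because one of the two factors in each summand is fixed.

**Definition 3.** A *layer* of level $\ell\in\{1,\dots,L\}$ is a nonempty set
$$\Omega=\{(p,h)\in P\times\mathcal H:\ D_{\ell-1}(p,h)=v',\ D_\ell(p,h)=v\},$$
where exactly one of $v,v'$ is positive. The *plate of depth $d$* of a pair $(p,h)\in\Omega$ is
$$\{p'\in P:\ [p']_d=[p]_d,\ (p',h)\in\Omega\}.$$

On a layer of level $\ell$ we have $|D|\lesssim L2^{-\ell}$. So $v$ and $v'$ take $O(L)$ values each, and there are $O(L^3)$ layers. Since $D_0$ does not depend on $p$, telescoping $1[D_\ell>0]$ over $\ell$ gives
$$W(P)\subset\operatorname{span}\big(\{1\}\cup\{1_\Omega(\cdot,h)\}_{\Omega,h}\big),\tag{4}$$
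where $\Omega$ ranges over the layers of all $n$ families.

To count plates, put $U_j=y-[\theta]_j\cdot x$ and $V_i=c+\theta\cdot[x]_i$. Then
$$D=U_j-V_i+[\theta]_j\cdot[x]_i-(\theta-[\theta]_j)\cdot(x-[x]_i).\tag{5}$$

**Definition 4.** Let $i,j\ge0$ and $i+j\le L$. The *point cells* and *plane cells* of type $(i,j)$ in a layer are the level sets of
$$\big([p]_i,[\theta]_j,[U_j]_{i+j}\big)\qquad\text{and}\qquad\big([p]_i,[\theta]_j,[V_i]_{i+j}\big),$$
respectively.

**Lemma 3.** The following hold in a layer of level $\ell$.

(a) If two types differ by 1 in one coordinate, a point cell of either type meets $O(1)$ point cells of the other. The same holds for plane cells.

(b) If $i+j\le\ell$, a point cell of type $(i,j)$ meets $\lessapprox1$ plane cells of that type, and conversely.

(c) A point cell of type $(i,j)$ involves $\lesssim2^{m(L-i)+L-i-j}$ points of $P$.

(d) If $i+j\ge\ell$, the pairs in a point cell of type $(i,j)$ have $\lessapprox1$ distinct plates of depth $i$.

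(e) If $i\le d\le\ell\le d+j$, a plane cell of type $(i,j)$ meets $\lessapprox2^{(\ell-i-j)_+}$ plane cells of type $(d,\ell-d)$ with any prescribed value of $[x]_d$.

*Proof.* (a) Once $[x]_i$ and $[\theta]_{j+1}$ are fixed, $U_{j+1}-U_j$ varies by $O(2^{-i-j})$. So does $V_{i+1}-V_i$ once $[x]_{i+1}$ and $[\theta]_j$ are fixed. All other changes add or remove $O(1)$ binary digits.

(b) This follows from (5) and $|D|\lesssim L2^{-\ell}$.

(c) There are $2^{m(L-i)}$ values of $[x]_L$. For each of them, $y=U_j+[\theta]_j\cdot x$ varies by $O(2^{-i-j})$.

(d) Fix $(p_0,h_0)$ in the cell. By (3), the plate of any pair $(p,h)$ in the cell is determined by $D_{\ell-1}(p,h_0)$ and $D_\ell(p,h_0)$. By (5), $D(p,h_0)$ varies by $O(2^{-i-j})$ over the cell. So each of the two numbers takes $O(L)$ values.

(e) The cell determines $[\theta]_{\ell-d}$. Given $[x]_d$, the number $V_d=V_i+\theta\cdot([x]_d-[x]_i)$ varies by $O(2^{-i-j})$. Hence $[V_d]_\ell$ takes $O(2^{(\ell-i-j)_+})$ values. For each of them, $y=V_d+\theta\cdot(x-[x]_d)+D$ varies by $O(L2^{-d})$. ∎

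Call a multiple of $\lceil L^{2/3}\rceil$ a *grid value*. Apply Lemma 2 to each layer, using the partitions by point cells, by plane cells and by $[p]_i$, for all grid values $i,j$. Here $K=O(L^{2/3})$, so $\Lambda=Q^{o(1)}$. In total we obtain $J=Q^{o(1)}$ *pieces*. Within a piece, the classes of any one of these partitions have equal sizes up to a factor $Q^{o(1)}$. We call this property *regularity*.

A piece is *large* if it involves at least $|P|/(2J)$ points. Delete from $P$ all points involved in the other pieces. The remaining set $P'$ has at least $|P|/2$ points.

**Lemma 4.** Assign any depth $d(X)\in\{0,\dots,L\}$ to each large piece $X$. Let $\mathcal A$ consist of the plates of depth $d(X)$ of the pairs in $X$, over all large pieces. Then, on $P'$, every element of $W(P)$ is a linear combination of $1$ and the functions $1_A$ with $A\in\mathcal A$.

*Proof.* Fix a layer $\Omega$ and a hyperplane $h$, and let $\Omega_h=\{p:(p,h)\in\Omega\}$. For $p\in P'\cap\Omega_h$, the pair $(p,h)$ belongs to a large piece. Its plate is the intersection of $\Omega_h$ with a dyadic cube containing $p$. The maximal cubes that occur in this way are disjoint. So $1_{\Omega_h}$ agrees on $P'$ with a sum of indicators of plates in $\mathcal A$. Now use (4). ∎

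### 4.2 Branching Functions

It remains to find a good depth for each large piece. Take any sequence of large pieces $X$, along a subsequence of the values of $\varepsilon$. By Lemma 3(a) and the Arzelà–Ascoli theorem, we can pass to a further subsequence with two properties. First, $\ell/L\to\lambda\in[0,1]$. Second, the numbers of point cells and plane cells of type $(i,j)$ meeting $X$ are, uniformly,
$$Q^{f_P(i/L,\,j/L)+o(1)}\qquad\text{and}\qquad Q^{f_H(i/L,\,j/L)+o(1)}.$$
Here $f_P$ and $f_H$ are Lipschitz functions on the triangle $a,b\ge0$, $a+b\le1$, and they vanish at the origin. By Lemma 3(b), they agree where $a+b\le\lambda$. We denote the common value there by $f$.

A bound on plates proved for every such limit holds for all large pieces with a uniform $o(1)$. Otherwise we could choose the sequence $X$ among the pieces that violate it.

**Lemma 5.** Let $(a,b)$ be in the triangle.

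(a) $f_P(a,b)\ge\gamma a$ and $f_P(a,b)\ge na+b-\Gamma$.

(b) If $a+b\ge\lambda$, then $X$ has at most $Q^{f_P(a,b)+o(1)}$ plates at some depth $aL+o(L)$.

(c) If $a\le r\le\lambda\le r+b$, then
$$f(r,\lambda-r)\le f_H(a,b)+m(r-a)+(\lambda-a-b)_+ .$$
Moreover, at some depth $d=rL+o(L)$, the piece $X$ has at most $Q^{f(r,\lambda-r)+o(1)}$ plates. At most $Q^{f_H(a,b)-\gamma a+(\lambda-a-b)_++o(1)}$ of them lie in any one cube of depth $d$.

*Proof.* The piece involves $Q^{\gamma-o(1)}$ points. By (2), these occupy at least $Q^{-o(1)}2^{\gamma i}$ cubes of depth $i$. This and Lemma 3(c) give (a). Part (b) is Lemma 3(d).

For (c), choose grid values $i=aL+o(L)$ and $j=bL+o(L)$, and an integer $d=rL+o(L)$, with $i+j\le L$ and $i\le d\le\ell\le d+j$. Summing Lemma 3(e) over the $2^{m(d-i)}$ values of $[x]_d$ gives the inequality. By Lemma 3(b) and (d), each plane cell of type $(d,\ell-d)$ yields $\lessapprox1$ plates, which gives the total count. By regularity and the count of occupied cubes, at most $Q^{f_H(a,b)-\gamma a+o(1)}$ plane cells of type $(i,j)$ meet $X$ over any cube of depth $i$. Lemma 3(e) then gives the last bound. ∎

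For $z=(a,b)$ with $|z|:=a+b\le\lambda$, define
$$S_z(s)=f_P(a+s,b)+f_H(a,b+s)-2f(z)-(n+1)s,\qquad0\le s\le1-|z|,$$
$$G_z(t)=f(a+t,b+t)-f(z)-(n+1)t,\qquad0\le t\le\tfrac12(\lambda-|z|).$$
The margin condition forces the following relation between them.

**Lemma 6.** If $0<t<\frac12(\lambda-|z|)$, then
$$S_z(t)-G_z(t)\ \ge\ \min_{0\le s\le1-|z|}\Big(\tfrac12S_z(s)+(t-s)_+\Big).\tag{6}$$

*Proof.* Choose grid values $i,j,t'$ within $o(L)$ of $aL,bL,tL$, with $i+j+2t'\le\ell$. For a uniformly random pair in $X$, let $Z$, $Z_P$ and $Z'$ be its point cells of types $(i,j)$, $(i+t',j)$ and $(i+t',j+t')$. Let $Z_H$ be its plane cell of type $(i,j+t')$. By regularity, the entropy in bits of each variable is $L$ times the corresponding value of $f$, up to $o(L)$.

The variable $Z_P$ determines $Z$, and $Z_H$ leaves $\lessapprox1$ possibilities for $Z$. Together, $Z_P$ and $Z_H$ determine $[p]_{i+t'}$ and $[\theta]_{j+t'}$, and they determine $U_{j+t'}$ up to $O(2^{-i-j-t'})$. So they leave $O(2^{t'})$ possibilities for $Z'$. The mutual information of $Z_P$ and $Z_H$ given $Z$ is therefore at most
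$$L\big(f(a+t,b)+f(a,b+t)-f(z)-f(a+t,b+t)+t+o(1)\big)=L\big(S_z(t)-G_z(t)+t+o(1)\big).$$
Fix a class $Y\subset X$ of $Z$ on which their mutual information $\iota$ satisfies this bound.

On $Y$, use the coordinates
$$\tilde x=2^i(x-[x]_i),\quad\tilde y=2^{i+j}(U_j+[\theta]_j\cdot[x]_i),\quad\tilde\theta=2^j(\theta-[\theta]_j),\quad\tilde c=2^{i+j}V_i .$$
By (5), $2^{i+j}D=\tilde y-\tilde c-\tilde\theta\cdot\tilde x$ for any point and any hyperplane occurring in $Y$. Let $\mu$ and $\nu$ be the distributions of $(\tilde x,\tilde y)$ and $(\tilde\theta,\tilde c)$ for a uniformly random pair in $Y$. We estimate $I(t')$ from both sides.

Draw $(p,h)$ and $(p',h')$ independently from $Y$. Consider the event that the $Z_P$-class of the first pair and the $Z_H$-class of the second share an element of $Y$. Summing over such classes $A$ and $B$, Jensen's inequality shows that its probability is
$$\sum_{\Pr(A\cap B)>0}\Pr(A\cap B)\,\frac{\Pr(A)\Pr(B)}{\Pr(A\cap B)}\ \ge\ 2^{-\iota}.$$
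The shared element satisfies $2^{i+j}|D|\lesssim L2^{-2t'}$. In the new coordinates, its point and hyperplane are within $O(2^{-t'})$ of $p$ and $h'$. Thus $2^{i+j}|D(p,h')|\lesssim2^{-t'}$ on this event, and
$$I(t')\gtrsim2^{t'-\iota}\ge Q^{-S_z(t)+G_z(t)-o(1)}.$$

Now take $T=L-i-j$. Since $|D|>\varepsilon\ge L/Q$ on all of $P\times\mathcal H$, we have $I(T)\le Qe^{-\pi L^2}$. A cube of side $2^{-s'}$ in $(\tilde x,\tilde y)$ corresponds to $O(1)$ point cells of type $(i+s',j)$. Such a cube in $(\tilde\theta,\tilde c)$ corresponds to $O(1)$ plane cells of type $(i,j+s')$. By regularity and Lemma 3(a), uniformly for $s'=sL+o(L)$,
$$M_\mu(s')\le Q^{f(z)-f_P(a+s,b)+o(1)},\qquad M_\nu(s')\le Q^{f(z)-f_H(a,b+s)+o(1)}.$$
So $E_{s'}\le Q^{-S_z(s)/2+o(1)}$. Apply Lemma 1, whose term $2^{-t'}$ corresponds to $s=0$, and compare exponents. ∎

Call $z$, with $|z|\le\lambda$, a *stopping point* if $S_z(s)\le0$ for some $s$ with $\frac12(\lambda-|z|)\le s\le1-|z|$. The stopping points form a closed set containing the segment $|z|=\lambda$.

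**Proposition 4.** For every $z_0$ with $|z_0|\le\lambda$, there is a stopping point $z_0+(t,t)$ with $t\ge0$ and $G_{z_0}(t)\le0$.

*Proof.* Fix $\kappa>0$. Let $\mathcal E$ be the closed set of points $z$ with $G_z(t)\ge\kappa t$ for all $t\in[0,\frac12(\lambda-|z|)]$.

First, let $z\in\mathcal E$ be an interior point of the domain of $f$ at which $f$ is differentiable. We show that it is a stopping point. Suppose it is not. If $S_z(s)\le0$ for some $s>0$, then $S_z$ attains a nonpositive minimum at some $t\in(0,\frac12(\lambda-|z|))$. But (6) then gives $S_z(t)\ge2G_z(t)>0$. Hence $S_z>0$ on $(0,1-|z|]$.

Differentiability gives $S_z(t)-G_z(t)=o(t)$ as $t\to0$. Since $G_z(t)\ge\kappa t$, there is $c\in(0,2]$ with $S_z(s)\ge cs$ for all $s$. Now (6) gives $S_z(t)-G_z(t)\ge ct/2$, a contradiction.

Second, let $t_\kappa$ minimize $G_{z_0}(t)-2\kappa t$, and put $z_\kappa=z_0+(t_\kappa,t_\kappa)$. Then
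$$G_{z_0}(t_\kappa)\le\kappa,\qquad G_{z_\kappa}(t)\ge2\kappa t .$$
We show that $z_\kappa$ is a stopping point, and may assume $|z_\kappa|<\lambda$. Put $g(z)=f(z)-\frac12(n+1+\kappa)|z|$. For small $u\ge0$, let
$$\phi_u(t)=g\big(z_\kappa+(u+t,t)\big)-g(z_\kappa),\qquad0\le t\le\tfrac12(\lambda-|z_\kappa|-u).$$
For some constant $C$, this function is $C$-Lipschitz, $\phi_u(0)\le Cu$, and $\phi_u(t)\ge\kappa t-Cu$.

Let $w>0$ be small and $u\le w/(2C)$. Then $\phi_u$ starts at or below $w/2$ and ends above $w$. For each value in $(w/2,w)$, consider the last time $t$ at which $\phi_u$ takes it. This time satisfies $t\le2w/\kappa$ and $z_\kappa+(u+t,t)\in\mathcal E$. By the Lipschitz bound, the times with these two properties have measure at least $w/(2C)$.

By Fubini's theorem, $\mathcal E$ has positive area in every neighbourhood of $z_\kappa$. By Rademacher's theorem and the first step, $z_\kappa$ is a limit of stopping points, so it is one. Finally, let $\kappa\to0$ along a sequence for which $t_\kappa$ converges. ∎

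## 5 The Perceptron Case

We first bound the effect of adding one perceptron.

**Lemma 7.** For every $k\ge1$, we have $\gamma_k\le\frac12(n+1+\gamma_{k-1})$.

*Proof.* Put $\alpha=\frac12(n+1+\gamma_{k-1})$ and $\beta=n+1-\alpha>0$. In the setting of Section 4.2, choose $z=(a,b)$ with $|z|$ maximal subject to
$$|z|\le\lambda,\qquad f(z)\le\alpha a+\beta b .$$
The point given by Proposition 4 for $z_0=z$ satisfies the same conditions. By maximality, it is $z$ itself. So $S_z(s)\le0$ for some $s\ge\frac12(\lambda-|z|)$, and at least one of the following holds:
$$f_P(a+s,b)\le\alpha(a+s)+\beta b,\qquad f_H(a,b+s)\le\alpha a+\beta(b+s).$$
Maximality also forces $a+b+s\ge\lambda$.

In the first case apply Lemma 5(b) at $(a+s,b)$. In the second apply Lemma 5(c) at $(a,b+s)$ with $r=a$. Since $a+b+s\le1$, we conclude that every large piece has a depth $d$ at which it has at most $Q^{o(1)}2^{\alpha d+\beta(L-d)}$ plates.

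By Lemma 4, $\mathbb R^{P'}$ is spanned by the restrictions of $W^{k-1}(P)$ and of the spaces $1_AW^{k-1}(P)$ with $A\in\mathcal A$. A plate of depth $d$ lies in a cube of depth $d$. Using (2) and $\beta+\gamma_{k-1}=\alpha$, we get
$$\tfrac12|P|\le Q^{\gamma_{k-1}+o(1)}+Q^{o(1)}\max_d2^{\alpha d+(\beta+\gamma_{k-1})(L-d)}=Q^{\alpha+o(1)}.\qquad∎$$

**Theorem 1.** For every $n\ge2$, as $\varepsilon\to0$,
$$\varepsilon^{-(n+1)/2}\ \lesssim\ \sigma_1(\varepsilon)\ \le\ \varepsilon^{-(n+1)/2-o(1)} .$$

*Proof.* Combine Propositions 1 and 2 with Lemma 7 for $k=1$. ∎

The same bounds hold for $\rho_1$, so we also obtain a statement about matrices.

**Corollary 1.** Let points $p_i\in[0,1)^n$, unit vectors $w_j$ and reals $c_j$ satisfy $|w_j\cdot p_i-c_j|>\varepsilon$ for all $i,j$. The largest possible real rank of the matrix $\big(\operatorname{sign}(w_j\cdot p_i-c_j)\big)_{i,j}$ is $\varepsilon^{-(n+1)/2+o(1)}$.

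## 6 The Multi-layer Neural Network Case

Iterating Lemma 7 gives $\gamma_k\le(1-2^{-k})(n+1)$, which says nothing once $k\ge\log_2(n+1)$. To treat wider first layers, we also use the number of plates in a single cube.

In the setting of Section 4, say that a pair $(u,v)$ of nonnegative numbers is *attained* if every large piece has a depth $d$ with at most $Q^{u+o(1)}$ plates in total and at most $Q^{v+o(1)}$ in any cube of depth $d$.

**Lemma 8.** If $(u,v)$ is attained, then $\gamma\le u+(k-1)v$.

*Proof.* By Lemma 4, $\mathbb R^{P'}$ is spanned by $1$ and the indicators of the nonempty intersections of $k$ plates of $\mathcal A$, with repetitions allowed. In such an intersection, list first a plate of greatest depth. There are at most $JQ^{u+o(1)}$ choices for it. Each other plate lies in the cube, of the depth assigned to its piece, that contains the first plate. This leaves at most $JQ^{v+o(1)}$ choices for each. ∎

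**Lemma 9.** Both of the following pairs are attained:
$$\Big(\frac{n+1}2+\Gamma,\ \frac{1+3\Gamma}2\Big),\qquad\Big(\frac{n+2+\Gamma}2,\ 1+\Gamma\Big).$$

*Proof.* Apply Proposition 4 with $z_0=(0,0)$. It gives a stopping point $(a,a)$ with $f(a,a)\le(n+1)a$. Put $b=a+s$, where $s$ is as in the definition of a stopping point. Then
$$a\le\lambda/2\le b,\qquad a+b\le1,\qquad f_P(b,a)+f_H(a,b)\le(n+1)(a+b).\tag{7}$$

*The first pair.* By (7) and the second bound of Lemma 5(a), $f_H(a,b)\le na+b+\Gamma$. Suppose that $\lambda\ge1/2$. Lemma 5(c) with $r=1/2$ gives
$$f(\tfrac12,\lambda-\tfrac12)\le na+b+\Gamma+m(\tfrac12-a)+(1-a-b)=\tfrac{n+1}2+\Gamma .$$
Apply Lemma 5(c) again, now at $(\frac12,\lambda-\frac12)$ with $r=1/2$. The total exponent is at most $\frac{n+1}2+\Gamma$. The exponent per cube is at most
$$\tfrac{n+1}2+\Gamma-\tfrac\gamma2=\tfrac{1+3\Gamma}2 .$$
If $\lambda<1/2$, apply Lemma 5(c) at $(\lambda,0)$ with $r=\lambda$. Each cube of depth $i$ carries $O(1)$ point cells of type $(i,0)$, so $f(\lambda,0)\le n\lambda$. This gives the smaller exponents $n\lambda$ and $\Gamma\lambda$.

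*The second pair.* By (7) and the first bound of Lemma 5(a),
$$f_H(a,b)\le(n+1)a+(1+\Gamma)b .$$
Apply Lemma 5(c) with $r=\max\{a,\lambda-b\}$. Here $r\le1/2$, $b\le1-r$ and $(\lambda-a-b)_+=r-a$. The total exponent is at most
$$f_H(a,b)+n(r-a)\le(n+1)r+(1+\Gamma)(1-r)\le\tfrac{n+2+\Gamma}2,$$
where the last step uses $\Gamma\le n$. The exponent per cube is at most
$$f_H(a,b)-\gamma a+(\lambda-a-b)_+\le(1+\Gamma)(a+b)+(1-a-b)\le1+\Gamma.\qquad∎$$

**Theorem 2.** For $1\le k\le n$,
$$\max\Big\{\frac{n-k}{3k+1},\ \frac{n-2k}{2k+1}\Big\}\ \le\ n-\gamma_k\ \le\ \min\Big\{\frac{n-k}{k+1},\ \frac{n+k}{2k}\Big\}.$$
For $k\ge n$, we have $\sigma_k(\varepsilon)=\Theta(\varepsilon^{-n})$.

*Proof.* Substitute the two pairs of Lemma 9 into Lemma 8, with $\gamma=n-\Gamma$. The first gives $(3k+1)\Gamma\ge n-k$, and the second gives $(2k+1)\Gamma\ge n-2k$.

The upper bounds on $n-\gamma_k$ follow from Propositions 1, 2 and 3. For $k=1$, the second of them is implied by the first. For $k\ge n$, use $\varepsilon^{-n}\lesssim\rho_n(\varepsilon)\le\rho_k(\varepsilon)\lesssim\varepsilon^{-n}$. ∎

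**Corollary 2.**

(a) The covering exponent $n$ is optimal if and only if $k\ge n$.

(b) If $k\to\infty$ and $n/k\to\infty$, then $n-\gamma_k=(1+o(1))\,n/(2k)$.

(c) For two perceptrons, $\frac{3n-2}4\le\gamma_2\le\frac{3n+3}4$.

*Proof.* The upper bound in (c) is Lemma 7 with $\gamma_1=(n+1)/2$. The rest follows from Theorem 2. ∎

## 7 Conclusions and future work

Exact preservation of accuracy does not require a representative near every point. For the perceptron, the exponent $n$ that comes from the covering approach of [1] can be lowered to $(n+1)/2$ and no further. A saving remains for every first layer narrower than the input dimension, whatever the later layers are, and it disappears when the width reaches that dimension.

We have not determined the exact value of $\gamma_k$ for $2\le k<n$. Proposition 3 shows that the grid of Proposition 2 is not always extremal, for example when $k=2$ and $n>14$. The $o(1)$ terms come from a compactness argument and are not explicit, so it remains open whether $\sigma_1(\varepsilon)=\Theta(\varepsilon^{-(n+1)/2})$. Finally, our networks have threshold units in the first layer, each with its own margin. It would be interesting to treat networks for which only the final decision boundary is required to avoid the data.
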